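# The Price of Small Routing Tables in a Packet-Switched Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The usual tables for optimal routing in an $n$-node network hold $n$ entries per channel. This paper asks how much throughput is lost when the tables are much smaller, the traffic requirements are known, and a packet starts out with nothing but the address of its destination.

For networks of two-way links with polynomially bounded capacities, and for every fixed $k\ge2$, we show that tables of $n^{1/k}\,\mathrm{polylog}\,n$ bits per link lose only a factor $O(k^2\log k)$, whatever the topology and the requirements. Addresses, which the designer assigns, and headers have polylogarithmic length. The best previous bound on the loss was polylogarithmic in $n$. The result is one of existence; no fast construction is claimed.

Conversely, with $B\ge\log n$ bits per link and per address, some networks force a loss of $\Omega(\sqrt{\log n/\log B})$, even with unlimited headers. Thus a constant fraction of the optimal throughput can be guaranteed with $n^\delta$ bits per link for every $\delta>0$, but not with $n^{o(1)}$.

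## I. INTRODUCTION

Cantor and Gerla [1] compute an optimal routing policy as a multicommodity flow, and convert it into tables with one entry for each destination and each outgoing channel. They end by observing that very large networks call for decomposition or partitioning. In such networks the tables, as well as the computation, become a burden. It is therefore natural to ask how much of the optimum survives when a node can no longer keep an entry for each destination.

Small tables have been studied since the work of Kleinrock and Kamoun [2], mostly with path length as the measure of quality [3], [4]. Short paths, however, may concentrate the traffic on a few channels. For throughput, Räcke and Schmid [5] and Czerner and Räcke [6] obtain polylogarithmic tables with a polylogarithmic loss. Their routes do not depend on the requirements, and such routes must lose a factor $\Omega(\log n)$ on some networks even with unlimited memory [7]. Czerner and Räcke raise the question of how much is lost through the memory restriction alone, when the requirements are known.

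This paper answers the question, for every fixed table exponent, up to a polynomial. For two-way networks with polynomially bounded capacities and about $n^{1/k}$ bits per link, the worst-case loss is $O(k^2\log k)$ (Theorem 1) and $\Omega(\sqrt k)$ (Theorem 2). In particular, it does not grow with the network. With polylogarithmic tables, on the other hand, a loss of $\Omega(\sqrt{\log n/\log\log n})$ is unavoidable. The same bounds govern the channel speed needed to match the minimum delay of [1].

## II. THE ROUTING PROBLEM WITH LIMITED MEMORY

A network is a simple graph with at most $n$ nodes, $n\ge2$. Each link $e$ consists of two opposite arcs, both of capacity $C_e\in[1,W]$. Logarithms written $\log$ are to base 2, and

$$\lambda=\lceil\log(4nW)\rceil .$$

A requirement matrix $R=[r_{st}]$ is *feasible* if it is satisfied by a multicommodity flow $f\le C$.

A *scheme* assigns to every node two bit strings, an address and a table. The header of a new packet is the address of its destination. At each node a randomized procedure, the same for all networks, reads the table, the header, and the port of arrival. It then rewrites the header and either selects an outgoing port or delivers the packet. Tables never change, and they include everything that a source knows. Whenever $r_{st}>0$, packets from $s$ to $t$ must be delivered with probability one.

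The scheme produces on arc $a$ the flow

$$g_a=\sum_{s,t}r_{st}\,E[\text{number of crossings of }a\text{ by a packet from }s\text{ to }t].$$

The problem is the following.

**Given**: a network and a feasible matrix $R$.

**Minimize** (over schemes): the *congestion* $\max_a g_a/C_a$.

**Constraints**: 1) the table of node $v$ has at most $B\deg(v)$ bits; 2) each address has at most $B$ bits.

A scheme of congestion $\alpha$ carries $R/\alpha$ within the capacities, so $\alpha$ measures the loss of throughput.

## III. ROUTABLE REQUIREMENTS

### A. Known Results

*Fact 1* [6, Theorem 12]: There is $\kappa=\lambda^{O(1)}$ such that every connected network has a single scheme whose congestion is at most $\kappa$ for every feasible matrix. Its addresses and headers have at most $\kappa$ bits, and its tables have at most $\kappa\deg(v)$ bits.

We call a use of this scheme a *jump*. Because of the factor $\kappa$, only very light traffic can be sent by jumps.

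*Fact 2* [8], [9]: Consider an undirected capacitated graph on at most $2n$ nodes, with node weights $p\ge0$, not all zero. Suppose that the capacity of every cut is at least the weight of its lighter side. Then the requirements $p(u)p(v)/\sum_x p(x)$ can be routed with load $O(\lambda)$ times the capacity on every edge.

We also use two standard estimates for a sum of independent random variables.

- If the terms lie in intervals of lengths $d_i$, a deviation $\eta$ from the mean in a given direction has probability at most $\exp(-2\eta^2/\sum d_i^2)$ (Hoeffding).
- If the terms lie in $[0,d]$ and the mean is at most 1, the sum exceeds 2 with probability at most $\exp(-1/(3d))$ (Chernoff).

### B. The Requirement Graph

For the upper bound we treat components separately, and so assume that the network is connected. We replace $r_{st}$ by $(r_{st}+n^{-2})/2$ for all $s\neq t$. The added traffic totals less than 1, so the new matrix is feasible. The congestion of any scheme for the old matrix is at most twice its congestion for the new one. Thus we may assume that

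$$r_{st}\ge 1/(2n^2)\quad(s\ne t),\qquad\text{all row and column sums of }R\text{ are at most }nW. \tag{1}$$

The *requirement graph* $H$ is the undirected bipartite graph with a source copy and a destination copy of every node, and an edge $(s,t)$ of weight $r_{st}$. Traffic between nodes of $H$ has *cost* $a$ on a set of edges if it can be routed on those edges with load at most $a\,r_{st}$ on each.

Replace each crossing of $(s,t)$ by the routes of commodity $(s,t)$ in $f$, or by their reversals. This shows that traffic of cost $a$, divided by $2a$, is feasible in the network.

## IV. A DECOMPOSITION OF THE REQUIREMENTS

We divide the edges of $H$ into clusters, and the destinations of each cluster into groups. Within a group, any rearrangement of the traffic will be cheap. The construction is asymmetric: a source may belong to many clusters, since it lists them in its table, but a destination must list its clusters in its address.

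### A. Clusters

Fix an integer $k$ with $2\le k\le10\lambda$, and let

$$\ell=\lceil k\ln k\rceil,\quad J=12\ell,\quad \Lambda=n^{1/k}J^{2k},$$

$$\theta=\min\Big\{\frac12,\ \frac{k^2\log J}{\log n}\Big\},\quad \beta=1-\theta+\frac\theta k .$$

Then $J=\lambda^{O(1)}$ and

$$1/\lambda\le\theta\le\tfrac12\le\beta\le1,\qquad n^{\theta/k}\le J^k,\qquad J^{k/\theta}\le\Lambda. \tag{2}$$

The edges of $H$ are deleted in phases, indexed by decreasing powers of two $\omega$, starting from the least one that is at least $nW$. By (1), $O(\lambda)$ phases suffice. A destination is *active* while the weight of its remaining edges lies in $(\omega/2,\omega]$. Let $w(s)$ be the current weight of the edges between source $s$ and the active destinations.

As long as some destination is active, choose a nonempty set $X$ of sources with $w>0$ and a nonempty set $Y$ of active destinations so as to maximize

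$$\frac{\text{remaining weight between }X\text{ and }Y}{w(X)^\theta\,|Y|^\beta}. \tag{3}$$

The pair $(X,Y)$ is a *cluster*. All remaining edges between $X$ and $Y$ are assigned to it and deleted.

For a given cluster, let $\rho$ be the total weight of its edges, and put $\pi(s,t)=r_{st}/\rho$ on them. We also write $\pi$ for the two marginal distributions. Maximality of (3) gives, for $X'\subseteq X$ and $Y'\subseteq Y$,

$$\pi(X',Y')\le\Big(\frac{w(X')}{w(X)}\Big)^{\theta}\Big(\frac{|Y'|}{|Y|}\Big)^{\beta}. \tag{4}$$

*Lemma 1*:

a) Each destination belongs to $O(\lambda J^{2k})$ clusters, and each source to $O(\lambda^3\Lambda^2)$ clusters.

b) In every cluster, $\pi(t)\ge1/(2n)$ for $t\in Y$, and $\pi(X',Y')\le3\pi(X')^\theta\pi(Y')^\beta$.

c) The traffic $\rho\pi(x)\pi(y)$, $x,y\in Y$, has cost $\Gamma=\lambda^{O(k)}$ on the edges of the cluster.

*Proof*: Apply (4) with one node omitted. Since $(1-z)^\sigma\le1-\sigma z$ for $z,\sigma\in[0,1]$, we obtain

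$$\pi(s)\ge\theta\,w(s)/w(X),\qquad \pi(t)\ge\beta/|Y|. \tag{5}$$

Substitution in (4) proves b), because $\theta^{-\theta}\beta^{-\beta}\le e^{2/e}<3$.

Taking all eligible sources and destinations gives (3) a value of at least $(\omega/2)^{1-\theta}n^{-\theta/k}$. Hence

$$\Big(\frac{\rho}{w(X)}\Big)^{\theta}\Big(\frac{\rho}{\omega|Y|}\Big)^{1-\theta}\ge2^{\theta-1}n^{-\theta/k}.$$

Neither ratio exceeds 1, so by (2),

$$\frac{\rho}{\omega|Y|}\ge\frac1{2J^{2k}},\qquad \frac{\rho}{w(X)}\ge2^{-1/\theta}n^{-1/k}\ge\Lambda^{-2}. \tag{6}$$

By (5) and (6), each $t\in Y$ loses weight at least $\omega/(4J^{2k})$. This can happen at most $4J^{2k}$ times in a phase. Each $s\in X$ loses at least a fraction $\theta\Lambda^{-2}$ of $w(s)$. Since $w(s)$ never increases within a phase, (1) allows this $O(\lambda^2\Lambda^2)$ times in a phase. This proves a).

For c), consider a cut of the cluster with side $X'\cup Y'$. Put $u=w(X')/w(X)$ and $v=|Y'|/|Y|$, the side being chosen so that $v\le1/2$. Then $v^\beta\le(2^{-\theta/k}v)^{1-\theta}$. By (4) and the weighted arithmetic–geometric mean inequality, the fraction of the weight that does not cross the cut is at most

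$$u^\theta(2^{-\theta/k}v)^{1-\theta}+(1-u)^\theta(1-v)^{1-\theta}\le1-(1-\theta)(1-2^{-\theta/k})v\le1-\frac{\theta v}{4k}.$$

Fact 2 therefore applies with weight $\rho\theta/(4k|Y|)$ on each destination and zero on each source. Moreover, $\pi(t)\le\omega/\rho\le2J^{2k}/|Y|$ by (6). We may thus take $\Gamma=O(k\lambda^2J^{4k})$. Q.E.D.

The cost $\Gamma$ grows with $n$. The next two steps replace it by $O(\ell)$.

### B. Short Random Walks

Let $P$ be the transition matrix on $Y$ of two steps of the weighted random walk on the edges of a cluster. It is reversible with respect to $\pi$. Following the walk from its stationary distribution shows that

$$\text{the traffic }\rho\pi(x)P^i(x,y)\text{ has cost }2i. \tag{7}$$

The *density* of a measure is its ratio to $\pi$. Put $M=4\Lambda^2$. Let $q(x,y)=P^\ell(x,y)/\pi(y)$ when this number is at most $M$, and $q(x,y)=0$ otherwise. By reversibility, $q$ is symmetric.

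*Lemma 2*: For every $x\in Y$, we have $\frac12\le\sum_y q(x,y)\pi(y)\le1$.

*Proof*: Take a measure on $Y$ of mass at most 1 and density $\phi\le\Delta$, and move it one step to $X$. Let $X'$ be the set on which the new density exceeds $\Delta'=J^{1/\theta}\Delta^{1-1/k}$. Then $\pi(X')\le1/\Delta'$. By Lemma 1b) and Hölder's inequality, the mass arriving in $X'$ is

$$\int_0^\Delta\pi(X',\{\phi>z\})\,dz\le3\pi(X')^\theta\int_0^\Delta\pi(\phi>z)^\beta\,dz\le3\pi(X')^\theta\Delta^{1-\beta}\le\frac3J=\frac1{4\ell}.$$

Discard this mass. The step back to $Y$ averages densities, so it leaves density at most $\Delta'$.

Start from the unit mass at $x$, whose density is at most $2n$, and repeat $\ell$ times. At most $1/4$ of the mass is discarded. Since $(1-1/k)^\ell\le1/k$, the remainder has density at most $J^{k/\theta}(2n)^{1/k}\le M/2$.

Let $O$ be the set on which the density of $P^\ell(x,\cdot)$ exceeds $M$. Then

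$$P^\ell(x,O)\le\tfrac14+\tfrac M2\pi(O)\le\tfrac14+\tfrac12P^\ell(x,O),$$

so $P^\ell(x,O)\le1/2$. The sum in the lemma equals $1-P^\ell(x,O)$. Q.E.D.

### C. Groups

*Lemma 3*: The set $Y$ can be partitioned into at most $\Lambda^8\lambda^{O(k)}$ *groups*, each with a *meeting distribution* on $Y$, so that the following holds. If each $x\in Y$ sends $\rho\pi(x)$ units, spread according to the meeting distribution of its group, the cost on the edges of the cluster is at most $100\ell+20$.

*Proof*: Assume $\Gamma\ge4$, and put $\eta=1/\Gamma$ and $m=\lceil2\lambda M^4/\eta^2\rceil$. Define

$$q_2(x,v)=\sum_z q(x,z)\pi(z)q(z,v),\qquad q_3(u,v)=\sum_xq(u,x)\pi(x)q_2(x,v).$$

Then $q_3(u,v)\pi(v)\le P^{3\ell}(u,v)$. Let $Q_x$ be the distribution proportional to $q(x,\cdot)\pi(\cdot)$. Lemma 2 gives $Q_x(u)\le2q(x,u)\pi(u)$.

Draw centers $z_1,\dots,z_m$ independently from $\pi$. By Hoeffding's inequality, each of the conditions

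$$\frac1m\sum_iq(x,z_i)\ge\frac14,\qquad\frac1m\sum_iq(x,z_i)q(z_i,v)\le q_2(x,v)+\eta \tag{8}$$

fails with probability at most $e^{-4\lambda}$. There are at most $n+n^2$ conditions. Fix centers that satisfy all of them.

Each $x$ with $\pi(x)>1/m$ forms a group by itself, with meeting distribution concentrated at $x$. Call the other nodes *light*. Each light $x$ independently joins group $i$ with probability proportional to $q(x,z_i)$; write $z(x)$ for its center. The meeting distribution of group $i$ is $Q_{z_i}$. There are at most $2m$ groups.

For $u,v\in Y$, consider

$$\Sigma(u,v)=\sum_{x\text{ light}}\pi(x)\,q(x,u)\,q(z(x),v).$$

By (8) and Lemma 2, its mean is at most $4q_3(u,v)+4\eta$. The squared ranges of its terms sum to at most $M^4/m$. Hoeffding's inequality again provides a choice of groups for which $\Sigma(u,v)\le4q_3(u,v)+5\eta$ for all $u,v$.

Route the traffic of a light $x$ first to a node $u$ drawn from $Q_x$, and then to an independent node $v$ drawn from $Q_{z(x)}$. By (7), the first leg costs at most $4\ell$. In the second leg, the traffic from $u$ to $v$ is at most

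$$4\rho\pi(u)\pi(v)\Sigma(u,v)\le16\rho\pi(u)P^{3\ell}(u,v)+20\eta\rho\pi(u)\pi(v).$$

By (7) and Lemma 1c), this costs at most $96\ell+20$. Q.E.D.

## V. THE RELAY SUBPROBLEM

### A. Formulation

Section IV shows that certain flows exist. We must also be able to follow them with small tables.

An *inbox* $z$ is located at a node and has a capacity $u_z$. A *menu* belongs to a node, and consists of a positive rate and a probability distribution on inboxes. The *ideal traffic* sends the rate of every menu to the inboxes according to its distribution.

*Lemma 4*: Suppose that there are at most $n^2$ inboxes, with capacities between $2^{-O(\lambda)}$ and $2^{O(\lambda)}$, and that each node has at most $K$ menus and inboxes. Suppose that the ideal traffic is feasible and brings at most $u_z$ to each inbox $z$. Then tables of $(K+n^{1/k}\deg(v))\lambda^{O(k)}$ bits and headers of $\lambda^{O(k)}$ bits suffice for the following.

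1) A packet that invokes a menu is carried to an inbox in the support of that menu.
2) If all menus are invoked at their rates, the congestion is at most 42, and each inbox $z$ receives at most $6u_z$.

The proof occupies the rest of this section.

Decompose the ideal traffic into weighted simple routes within the capacities. Call the arcs and the inboxes *resources*. The *class* $c$ of a route is the largest power of two not exceeding the capacity of any resource it uses. Choose a resource of capacity less than $2c$ on the route as its *bottleneck*. There are $O(\lambda)$ classes. Routes of class $c$ lie in the subnetwork $G_c$ formed by the links of capacity at least $c$.

### B. Cutting the Routes

Let $1/\delta$ be $2\kappa$ times the number of classes. Let $L$ be a sufficiently large integer of order $k\lambda^2/\delta$, and put $N=L^{2k}=\lambda^{O(k)}$.

We cut every route into fewer than $N$ pieces, working on one class at a time, in $G_c$. Initially every arc of a route is a piece. A route is *long* if it has at least $N$ pieces. Let $\mu(v)$ be the total weight of the pieces of long routes that end at $v$, and let $\Phi=\sum_v\mu(v)$. Initially $\Phi\le n^2W$. The following round reduces $\Phi$.

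*Partitions.* Put $p_i=\mu/L^{2i}$. Starting from the whole node set, construct successively finer partitions $\mathcal P_k,\dots,\mathcal P_0$. To obtain $\mathcal P_i$, keep splitting a part in two whenever the capacity between the two sides is less than the $p_i$-weight of each side.

Charge each split to the side with fewer nodes. A node is charged at most $\log n$ times, and $p_{i'}\le p_i$ for $i'\ge i$. Therefore

$$\text{the capacity between different parts of }\mathcal P_i\text{ is at most }\lambda\Phi/L^{2i}. \tag{9}$$

Fact 2 applies within every part of positive weight. It gives each node $y$ of positive weight a unit flow $F_y$ from $y$ to the distribution proportional to $p_i$ on its part, with $\sum_yp_i(y)F_y\le O(\lambda)C$. After cycles are cancelled, $F_y$ puts at most one unit on any link.

*Choice of a level.* Call a part of $\mathcal P_i$ *large* if it contains at least a fraction $n^{-1/k}$ of the nodes of its parent in $\mathcal P_{i+1}$. Every node lies in a large part for some $i<k$. Fix an $i$ for which the large parts have $\mu$-weight at least $\Phi/k$, and put $\tau=L^{2i+1}$.

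*Merging.* Split each long route into $\tau$ copies of equal weight, one for each residue modulo $\tau$. In each copy, a *block* is a run of $\tau$ consecutive pieces whose last index has that residue. Merge a block into one piece if it ends in a large part of $\mathcal P_i$ and stays within one part of $\mathcal P_{i+1}$.

The long routes have total weight at most $\Phi/N$. Hence the blocks ending in large parts have weight at least $\Phi/(k\tau)-\Phi/N$. By (9), the blocks that leave a part of $\mathcal P_{i+1}$ have weight at most $2\lambda\Phi/(\tau L)$. Since $N\ge\tau L$ and $L\ge6k\lambda$, the merged blocks have weight at least $\Phi/(2k\tau)$. Each merge removes $\tau-1\ge\tau/2$ pieces, so $\Phi$ falls by at least $\Phi/(4k)$.

*Bundles.* The new pieces that end in the same large part form a *bundle*. A parent has at most $n^{1/k}$ large parts, so a node meets at most $n^{1/k}$ bundles of this round. To a new piece ending at $y$ we attach the *auxiliary flow* $F_y$. These pieces have weight at most $\mu(y)/\tau=p_i(y)/L$. The round therefore creates auxiliary load at most $O(\lambda/L)C$. A piece that is merged in a later round leaves its bundle and loses its auxiliary flow.

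After $O(k\lambda)$ rounds, $\Phi\le\delta$. By the choice of $L$, the auxiliary load is then at most $\delta C$. Each route that is still long becomes a single piece, to be covered by a jump; its auxiliary flow is its own path. This adds load at most $\delta\le\delta C$.

Summing over the classes, the auxiliary load is at most $C/\kappa$ on every link, and each node meets $O(k\lambda^2n^{1/k})$ bundles.

### C. Sampling

Put $\epsilon_c=c/(6\lambda\kappa N)$. Suppose that the routes of a given menu and class $c$ have total weight $\sigma>0$. Draw $d=\lceil\sigma/\epsilon_c\rceil$ of them independently, in proportion to weight, and give each sample the weight $\sigma/d$.

Measure resource loads in units of capacity, and auxiliary loads in units of $C/\kappa$. Each of these at most $3n^2$ loads has mean at most 1. A sample contributes at most $1/(6\lambda)$ to any of them, since it has fewer than $N$ auxiliary flows, all in $G_c$. By Chernoff's inequality, the samples can be fixed so that every load is at most 2. From now on, only the samples are used.

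### D. Following a Route

The sampled pieces of a bundle form a single-commodity flow from their first nodes to their last nodes. Cancel its cycles. Each node on this flow stores one distribution: continue on an arc in proportion to the flow on it, or stop in proportion to the weight of the pieces that end there. By conservation of flow, packets entering at the prescribed rates reproduce both the arc flows and the stopping rates.

A packet follows a piece of a bundle by using these distributions until it stops, and then jumping to the true end of the piece. At every node, both the rate at which these jumps start and the rate at which they finish equal the weight of the bundle's pieces ending there. A jump from $y'$ to $y$ could be routed along $F_{y'}$ and then backward along $F_y$.

Thus all jumps, including those that cover whole routes, could be routed within twice the auxiliary load, that is, within $4C/\kappa$. By Fact 1, their actual congestion is at most 4. The bundles and the single-arc pieces add at most 2.

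The *ticket* of a sample lists its pieces. Each is given by a port, or by a jump address together with a bundle name when there is one. A ticket has $\lambda^{O(k)}$ bits, and a packet that carries it can follow the route in the manner just described.

### E. Storing the Tickets

To invoke a menu, a packet chooses a class in proportion to its weight, and then one of the $d$ samples uniformly. If $d=1$, the ticket is stored at the node of the menu. If $d\ge2$, the sample is *remote*, and its weight lies in $(\epsilon_c/2,\epsilon_c]$. A node may have too many remote samples to store, so their tickets are kept elsewhere.

Fix $c$. For each remote sample, take the initial portion of its route up to the node of its bottleneck (the tail, if the bottleneck is an arc). Create a storage *slot* at that node. A bottleneck carries weight at most $4c$, so it accounts for at most $8c/\epsilon_c=48\lambda\kappa N$ slots.

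Divide each arc into as many numbered *lanes* as there are portions using it. At each node, the inputs are the portions starting there and the incoming lanes. The outputs are the outgoing lanes and the slots. They are equal in number. List both in a fixed order and match them by rank. To evaluate this matching or its inverse, the node needs only one count per arc and one per menu.

Start from the input of a sample and follow the matchings. Since these are bijections, no lane is repeated, and the walk ends in a slot. Different samples use different lanes and reach different slots. Store each ticket in the slot that its sample reaches, which need not be the slot created for it.

A packet walks to the slot, copies the ticket, retraces its walk, and then follows the ticket. A lane carries at most $\epsilon_c$, which is less than twice the weight of the portion that created it. Over all classes, the outward trips therefore add congestion at most 4, and so do the return trips. The total congestion is at most 14, and inbox $z$ receives at most $2u_z$.

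### F. Finite Precision

An invocation makes at most $nN+1$ choices from the stored distributions, each of which has $O(n+\lambda)$ outcomes. Round all their probabilities down to $O(\lambda+\log N)$ binary places, and give the deficit to the likeliest outcome. No probability grows by more than a factor $1+1/(nN+1)$. Hence no sequence of choices becomes more than three times as likely, and no new sequence becomes possible. This gives the bounds 42 and $6u_z$.

Node $v$ stores its local tickets, its slots, the counts, the distributions, and the table of Fact 1. Together these take $(K+n^{1/k}\deg(v))\lambda^{O(k)}$ bits. This proves Lemma 4. Q.E.D.

## VI. THE RELAY METHOD

Number the nodes with $k$ digits in base $\lceil n^{1/k}\rceil$. Give each node one inbox for every cluster in which it is a destination. Every inbox can be charged to a different edge of $H$, so there are at most $n^2$ inboxes. A packet from $s$ to $t$ is handled as follows.

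**Relay Algorithm:**

**Step 0—Initialization:** The header holds the address of $t$. This consists of its number and the names of its clusters and groups, in order of construction.

**Step 1—Choice of Cluster:** The source, which stores the names of its own clusters, finds the first cluster $(X,Y)$ with $s\in X$ and $t\in Y$. This is the cluster to which the edge $(s,t)$ was assigned. Let $Z$ be the group of $t$ in it.

**Step 2—Entry Relay:** The source invokes a menu on $Z$ with probabilities proportional to $\pi(s,\cdot)$. This is stage 0.

**Step 3—Digit Relays:** For $i=1,\dots,k$, the current node invokes the menu obtained by conditioning $\pi$ on the members of $Z$ that agree with $t$ in their first $i$ digits. This is stage $i$.

**Step 4—Delivery:** After stage $k$ the packet is at $t$.

A source needs one menu for each group of each of its clusters. By Lemmas 1 and 3, their number is at most $n^{10/k}\lambda^{O(k)}$. Before stage $i\ge1$, the current node lies in $Z$ and agrees with $t$ in the first $i-1$ digits. It therefore needs only $\lceil n^{1/k}\rceil$ menus per cluster for that stage.

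## VII. PERFORMANCE OF THE RELAY METHOD

*Theorem 1*: Consider a network of two-way links with capacities in $[1,W]$, a feasible matrix $R$, and an integer $k$ with $2\le k\le\log n$. There is a scheme of congestion $O(k^2\log k)$ whose tables have at most $\deg(v)\,n^{1/k}\lambda^{O(k)}$ bits, and whose addresses and headers have at most $\lambda^{O(k)}$ bits. All implied constants are absolute.

*Proof*: We implement the stages one at a time by Lemma 4. The rate of a menu is the rate at which it is actually invoked, given the stages already implemented. Menus of rate zero are omitted. We prove by induction that, after each stage, the packets of a cluster stand at $y\in Y$ at a rate of at most $6\rho\pi(y)$.

The ideal traffic of stage 0 is $\rho\pi(s,y)$. It has cost 1 and brings $\rho\pi(y)$ to $y$.

Now let $i\ge1$, and let $Z'$ consist of the members of a group with given first $i$ digits. The packets of the cluster destined for $Z'$ have total rate $\rho\pi(Z')$, wherever they now stand. All of them invoke the distribution $\pi(\cdot\mid Z')$. The ideal traffic of stage $i$ therefore brings exactly $\rho\pi(y)$ to $y$, regardless of the errors made in earlier stages.

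By induction, this traffic takes at most $6\rho\pi(x)$ out of $x$, and it stays within groups. Route it through the meeting distributions. By Lemma 3, its cost is at most $7(100\ell+20)$. Since the clusters have disjoint edges, the same bound holds for all clusters together.

Put $a=14(100\ell+20)$. In each stage, the ideal traffic divided by $a$ is feasible. Apply Lemma 4 with inbox capacities $\rho\pi(y)/a$, which lie in the required range by (1). This completes the induction and gives the stage congestion at most $42a$. The total congestion is $O(k\ell)=O(k^2\log k)$.

The tables have at most $\deg(v)\,n^{10/k}\lambda^{O(k)}$ bits. Addresses and headers have $\lambda^{O(k)}$ bits, by Lemmas 1a) and 4. Carrying out the construction with $10k$ in place of $k$ proves the theorem. Q.E.D.

## VIII. A LOWER BOUND FOR ALL SCHEMES

With a constant multiple of $\log n$ bits per link, the tables can jointly describe the whole network. A lower bound must therefore show that a packet cannot reach the information it needs in time. The notation of this section is independent of Sections IV–VII.

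*Theorem 2*: There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $B\ge\max\{2,\log n\}$, there are a network with at most $n$ nodes and capacities in $[1,n^2]$, and a matrix $R$ that is feasible on routes of at most six hops, for which the following holds. Every scheme satisfying constraints 1) and 2) has both congestion and traffic-weighted mean hop count at least

$$c\sqrt{\log n/\log B}.$$

No bound is placed on header length.

*Proof*: We may take $B$ to be an integer. For an integer $h\ge2$, put

$$D=512\,hB^{2h},\qquad N=(3D)^{4h}.$$

Since $7ND=B^{O(h^2)}$, we can choose $h$ of order $\sqrt{\log n/\log B}$ with $7ND\le n$. We may assume that $\log n/\log B$ is large, since otherwise a single saturated link proves the theorem for small $c$. Then $h\ge2$, and $B$ is large.

*The network.* Take three sets $S,U,V$ of $N$ *hubs* each. Every hub of $S$ or $V$ is linked to $D/B^2$ *satellites* of its own. Every hub of $U$ is linked to that many left satellites and that many right satellites.

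Each left satellite of $U$ chooses $B^2$ satellites of $S$. Each satellite of $V$ chooses $B^2$ right satellites of $U$. All choices are uniform and independent. Each choice creates a link, and repeated links are merged. There are at most $7ND\le n$ nodes.

Contract each hub together with its satellites, keeping one edge per choice. In the resulting multigraph $G^*$, each $t\in V$ has chosen hubs $u_1(t),\dots,u_D(t)$ in $U$, and each $u\in U$ has chosen hubs $s_1(u),\dots,s_D(u)$ in $S$.

Every triple $(t,i,j)$ contributes one unit of requirement from $s_j(u_i(t))$ to $t$. It has a route of six hops through $u_i(t)$. Give each link the larger of 1 and its load on these routes as its capacity. Then $C_e\le ND^2\le n^2$ and $\sum_eC_e\le7ND^2$. A scheme of congestion $\alpha$ consequently has mean hop count at most $14\alpha$.

Suppose that every outcome of the choices admits a scheme of mean hop count at most $h/20$, and fix one scheme for each outcome. It suffices to derive a contradiction. We supply the packet of each pair $(s,t)$ with a random tape that is independent of the network.

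*The exposed information.* Call every hub *exposed*, and expose each satellite independently with probability $B^{-2}$. Let $\Pi$ consist of the tapes, the exposed set, and the choices between $U$ and $S$. Let $\Xi$ consist of the addresses of the hubs of $V$ and, for every exposed node, its table and its list of neighbors in port order.

The hubs have total degree $4ND/B^2$, and the satellites have total degree at most $8ND$. Since $B\ge\log n$, a self-delimiting description of $\Xi$ has expected length $O(ND/B)\le ND$. The $ND$ variables $u_i(t)$ are uniform, mutually independent, and independent of $\Pi$. Writing $\mathrm H$ for entropy, we obtain

$$\frac1{ND}\sum_{t,i}\mathrm H(u_i(t)\mid\Xi,\Pi)\ge\log N-1. \tag{10}$$

*Nominations.* For any $s\in S$ and $t\in V$, run the forwarding procedure for at most $h$ hops. Stop upon reaching an unexposed node, or when the procedure makes no further valid move. Say that $s$ *nominates* $u\in U$ for $t$ if this run reaches a satellite of $u$.

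The nominations are determined by $\Xi$ and $\Pi$, and each $s$ nominates at most $h$ hubs for $t$. Let $A(t)$ be the set of hubs nominated for $t$ by at least $64h$ sources. Then $|A(t)|\le N/64$. We show that for uniformly random $(t,i)$,

$$\Pr[u_i(t)\in A(t)]\ge1/2. \tag{11}$$

First, suppose that the subgraph of $G^*$ induced by the vertices within distance $h$ of $t$ contains a cycle, a pair of parallel edges included. Then it contains a path starting at $t$, with $v\le2h+1$ vertices, and one further edge from the last vertex to an earlier one. There are at most $v(3N)^{v-1}$ such patterns, each present with probability at most $(D/N)^v$. The total probability is at most $(2h+1)^2(3D)^{2h+1}/N\le1/10$.

Second, write $u=u_i(t)$. The packet of a random triple takes more than $h$ hops with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the $D$ packets from $s_j(u)$ to $t$ arrive within $h$ hops.

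Fix a network, tapes, and a pair $(t,i)$ for which the neighborhood is a tree and at least half of these packets arrive in time. The hubs $s_j(u)$ are then distinct. The walk of a timely packet stays in the tree, so it must reach a satellite of $u$. Until it does, it stays in the branch at $u$ that contains $s_j(u)$.

These initial walks therefore visit pairwise disjoint sets of at most $h$ satellites. Over the choice of the exposed set, the events that these sets are entirely exposed are independent, each of probability at least $B^{-2h}$. Each such event yields a nomination of $u$. Their expected number is at least $DB^{-2h}/2=256h$. By Chebyshev's inequality, at least $64h$ occur with probability at least $9/10$. This proves (11).

Finally, describe $u_i(t)$ by one bit stating whether it lies in $A(t)$, followed by its position in $A(t)$ or in $U$. By (11), the left side of (10) is at most

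$$1+\log N-\tfrac12\log64=\log N-2.$$

This contradicts (10). Hence some outcome forces mean hop count above $h/20$, and congestion above $h/280$. Q.E.D.

## IX. APPLICATIONS

### A. Average Delay

The objective of [1] is

$$T=\frac1\gamma\sum_a\frac{f_a}{C_a-f_a},\qquad\gamma=\sum_{s,t}r_{st}.$$

*Corollary*: In the setting of Theorem 1, let the minimum delay $T^*$ be finite. If all channels are made faster by a suitable factor $O(k^2\log k)$, a scheme with the memory bounds of Theorem 1 achieves $T\le T^*$. Under the memory bounds of Theorem 2, some networks need a factor $\Omega(\sqrt{\log n/\log B})$.

*Proof*: Let $f$ be optimal, and put $\zeta=\max_af_a/(n^2W)$. Let $C'_e$ be $\zeta$ plus the larger of the two flows on link $e$. Then

$$C'\le2C,\qquad \sum_eC'_e/C_e\le2\sum_af_a/C_a\le2\gamma T^*.$$

The ratio of any two capacities $C'_e$ is at most $n^2W+1$, so $\lambda$ changes by at most a constant factor. After rescaling, Theorem 1 gives a scheme with $g\le\alpha C'$, where $\alpha=O(k^2\log k)$. With capacities $6\alpha C$, each arc of $e$ contributes at most $C'_e/(4C_e)$ to $\gamma T$. Hence $T\le T^*$.

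For the converse, give every link in the network of Theorem 2 the capacity $C=2\gamma$. Then $T^*\le12/C$. With channels faster by a factor $\sigma$, the delay of any scheme is at least its mean hop count divided by $\sigma C$. Q.E.D.

### B. Uniform Requirements

The ARPA example in [1] has $r_{st}=r$ for all $s\ne t$. In this case Section IV can be omitted. Raise $r$ to its largest feasible value, and include the diagonal entries, which use no arcs. Take one cluster and one group, with the uniform meeting distribution. The traffic of Lemma 3 then has cost 2, by routing through a random source copy. The proof of Theorem 1 gives congestion $O(k)$, and an address is simply a node number.

### C. One-Way Channels

The assumption of two-way links cannot be dropped. Direct the links of Section VIII from $S$ toward $V$, as on the six-hop routes. Every walk from a source to a destination then has exactly six hops. By Theorem 2, when $n$ is large and $B$ is a sufficiently small fixed power of $n$, no scheme can even deliver all the packets.

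## X. THE RELAY METHOD VERSUS EARLIER TECHNIQUES

The closest earlier result is Fact 1, in the same model, with a congestion bound of $O(\log^6n\log^3W)$ [6]. Theorem 1 uses larger tables to obtain a constant, and Theorem 2 shows that larger tables are necessary. The known lower bounds for large stretch in dense networks, such as [3], rest on counting topologies, and do not apply once each link has enough memory to describe itself.

Low-step flow emulators [10] and flow shortcuts [11] represent flows by short sequences of steps, and router decompositions [12] divide a graph into well-connected parts. They are the nearest relatives of Sections IV and V. They do not address how a source with a small table selects a route from the address of the destination.

Several ideas used here come from earlier work:

- The asymmetry between sources and destinations is modeled on sparse covers [13].
- Expansion is obtained from a maximal density, as in [14], and converted into the spreading of a random walk, as in [15].
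- The centers of Lemma 3 are a form of dependent random choice [16].
- Random intermediate nodes are due to Valiant and Brebner [17]. Routing by successive digits is used, for example, in [18].
- A bundle is an area entry in the sense of [2].
- Numbering the paths of a single-commodity flow, and storing routing information away from its source, both appear in [6].
- The exposure argument of Theorem 2 adapts the sampling argument of Katz and Trevisan [19]. Locally tree-like graphs serve a related purpose for distance oracles in [20].

## XI. CONCLUSION

In two-way networks with polynomially bounded capacities and known requirements, any fixed positive power of $n$ is enough memory per link to retain a constant fraction of the optimal throughput. No subpolynomial amount is enough.

Two questions remain. The exact dependence of the loss on $k$ lies between $\sqrt k$ and $k^2\log k$. Also, we have given no efficient way to maximize (3), and the constants are far too large for direct use. A method that finds small tables as quickly as the algorithm of [1] finds large ones would be of practical interest.
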